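# ONE-STEP SUPERLINEARLY CONVERGENT EXACT PENALTY PROJECTED STRUCTURED UPDATING FOR CONSTRAINED NONLINEAR LEAST SQUARES: LOCAL ANALYSIS WITHOUT CONTINUITY OF THE HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdavi-Amiri and Ansari proved local two-step Q-superlinear convergence of an exact penalty method for constrained nonlinear least squares. They assumed Lipschitz continuous Hessians, Lipschitz continuous null space bases and an accurate initial matrix. We replace their structured DFP update by a layered structured secant update and remove all three assumptions. With a cross term supplied by the same update, the convergence is one-step Q-superlinear, and no additional function or derivative is evaluated. The result is local, and it assumes an identified active set, independent active gradients and a positive definite projected Hessian. The functions need only be continuously differentiable near the solution and twice differentiable at the solution itself. With the cross term and Lipschitz Hessians, the convergence is also $(2m+3)$-step Q-quadratic, where $m$ is the dimension of the null space. For logarithmic moduli of continuity, the rate is optimal to leading order among deterministic methods that evaluate the residuals at one point per iteration. The update needs more storage and linear algebra than DFP.

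*MSC(2010):* Primary: 49M37; Secondary: 90C53, 65K05.

*Keywords:* Exact penalty method, nonlinear least squares, projected structured Hessian update, Q-superlinear convergence.

## 1. Introduction

An exact penalty method replaces a constrained problem by the minimization of a nonsmooth function having the same local solution. Coleman and Conn [10] minimized such a function by horizontal and vertical steps, and Mahdavi-Amiri and Bartels [16] specialized their method to least squares objectives. Mahdavi-Amiri and Ansari [15] combined it with the structured updates of Dennis, Martinez and Tapia [11] and the update test of Nocedal and Overton [17]. Their main result [15, Theorem 4.17] is local two-step Q-superlinear convergence for the structured DFP update. It requires Lipschitz continuous Hessians and bases, and an initial matrix close to the true one. Bidabadi and Mahdavi-Amiri [2, 3] later obtained the two-step rate for the BFGS and PSB updates and the convex Broyden family.

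The two-step rate reflects the form of the step. Byrd [7] and Yuan [20] showed that even exact projected Hessians need not give a one-step rate for the iterates, although the intermediate points of the Coleman–Conn method behave better [8]. One-step rates for the iterates were obtained for Lipschitz Hessians by approximating a cross term. Nocedal and Overton [17] did this with a nonsymmetric Broyden update and an accurate initial matrix. Biegler, Nocedal and Schmid [4] used occasional additional gradients.

The smoothness assumption comes from the update. Every secant error is passed on to all later matrices, so the classical analyses require these errors to be summable [9, 12]. For an unconstrained method based on BFGS, An [1] recently weakened the requirement to $\int_0\omega(r)^2r^{-1}dr<\infty$, where $\omega$ is the modulus of continuity of the Hessian at the solution. Finite difference Hessians need no such condition, but they cost additional gradients.

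Here, we give a projected structured update in which secant errors do not accumulate. It uses the same evaluations as [15] and yields local one-step Q-superlinear convergence with no condition on the modulus. Second derivatives need exist only at the solution. The null space bases are arbitrary, and no initial Hessian information is required. We know of no earlier Q-superlinear result under such weak smoothness for a method that uses gradients only at its iterates, even without constraints. If the cross term is omitted, the steps have exactly the form used in [15], and we obtain the two-step rate under the same weak assumptions. These results concern the new update, and we make no new claim about DFP itself.

Several ingredients are borrowed. Retaining safely independent secant directions goes back to Gay and Schnabel [14] and Burdakov [6]. The triangular symmetrization and the multiple secant BFGS formula follow Burdakov [5] and Schnabel [19]. Secant conditions on rows are used in adjoint Broyden methods [18], and our count of two steps per dimension recalls Gay's theorem on Broyden's method [13]. The new ingredient is a memory arranged in levels, each of which is rebuilt only from lower levels and the latest step.

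Section 2 describes the problem and the steps, and Section 3 defines the update. The convergence results are proved in Section 4. Section 5 gives a lower bound, and Section 6 contains our conclusions.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $X^{(j)}$ for the first $j$ columns of $X$. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2. Constrained Nonlinear Least Squares

We consider
$$
\min_{x\in\mathbf R^n}\ \phi(x)=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0\ (i\in\mathcal E),\qquad c_i(x)\ge0\ (i\in\mathcal I),
\tag{2.1}
$$
where $F=[f_1,\dots,f_l]^T$. The matrix $G(x)$ has columns $\nabla f_1(x),\dots,\nabla f_l(x)$, so that $\nabla\phi=GF$.

**2.1. An Exact Penalty Function.** For a fixed $\mu>0$, let
$$
\psi(x)=\mu\phi(x)+\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max\{0,-c_i(x)\}.
$$
As in [15, Section 4], we study the local phase near a solution $x^*$, after the active set has been identified. The inactive constraints are satisfied near $x^*$ and play no role. Let $c(x)\in\mathbf R^t$ collect the active constraints, let $A(x)$ have their gradients as columns, and let $m=n-t\ge1$. We allow $t=0$.

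**2.2. The Multiplier Estimates.** Let $Z(x)$ be any $n\times m$ matrix whose columns form an orthonormal basis of the null space of $A(x)^T$. The projector $\Pi=ZZ^T$ does not depend on this choice. The least squares multipliers and the projected gradient are
$$
\lambda=\mu(A^TA)^{-1}A^TGF,\qquad g=\mu GF-A\lambda=\mu\Pi GF.
$$
A subscript $k$ denotes evaluation at the iterate $x_k$. In particular, $c_k=c(x_k)$.

**2.3. The Step Directions.** Let $W$ denote the Hessian of the Lagrangian at $x^*$. We use a symmetric positive definite approximation $H_k$ of $Z_k^TWZ_k$ and an approximation $J_k$ of $Z_k^TW$. For a fixed $\sigma\in\{0,1\}$, the step is
$$
\begin{aligned}
\bar v_k&=-A_k(A_k^TA_k)^{-1}c_k,\\
H_kw_k&=-Z_k^Tg_k-\sigma J_k\bar v_k,\qquad h_k=Z_kw_k,\\
v_k&=-A_k(A_k^TA_k)^{-1}c(x_k+h_k),\\
d_k&=h_k+v_k,\qquad x_{k+1}=x_k+d_k.
\end{aligned}
\tag{2.2}
$$
For $\sigma=0$, these are the horizontal and vertical steps of [15]. For $\sigma=1$, the horizontal step includes a cross term.

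## 3. The Projected Least Squares Structure

We compute the Gauss–Newton part $\mu GG^T$ of the Hessian and approximate only the remainder, denoted at $x^*$ by $S$. The secant vector is
$$
y_k=\mu(G_{k+1}-G_k)F_{k+1}-(A_{k+1}-A_k)\lambda_k.
\tag{3.1}
$$
Its projection $Z_{k+1}^Ty_k$ is the secant vector of [15].

At the start of iteration $k$, the memory holds $\rho_k\le m$ *levels*. Level $j$ is a pair $(U_j,V_j)$ of $n\times j$ matrices, where $U_j$ has orthonormal columns. The columns of $U_j$ are meant to be nearly tangent to the constraints, with $V_j\approx SU_j$.

**3.1. Forming the Matrices.** For $j=1,\dots,\rho_k$ in turn, choose $a_j\in\mathbf R^j$ so that
$$
p_j=Z_k^TU_ja_j
$$
is a unit vector orthogonal to $p_1,\dots,p_{j-1}$. This is possible whenever $Z_k^TU_j$ has rank $j$. Set
$$
\begin{aligned}
P_k&=[p_1,\dots,p_{\rho_k}],& X_k&=Z_kP_k,\\
N_k&=[V_1a_1,\dots,V_{\rho_k}a_{\rho_k}],& T_k&=\mu G_kG_k^TX_k+N_k.
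\end{aligned}
\tag{3.2}
$$
Let $\Gamma_k$ be the symmetric matrix that agrees with $X_k^TT_k$ on and below the diagonal, and put
$$
R_k=Z_k^TT_k+P_k(\Gamma_k-X_k^TT_k).
$$
Then $P_k^TR_k=\Gamma_k$.

Fix $0<\beta_1\le\beta_2$, and let $M_k$ be any symmetric $m\times m$ matrix with eigenvalues in $[\beta_1,\beta_2]$. A natural choice, for suitable bounds, is $M_k=\mu Z_k^TG_kG_k^TZ_k+I$. Define
$$
\begin{aligned}
H_k&=M_k-M_kP_k(P_k^TM_kP_k)^{-1}P_k^TM_k+R_k\Gamma_k^{-1}R_k^T,\\
J_k&=P_kT_k^T.
\end{aligned}
\tag{3.3}
$$
Thus $H_kP_k=R_k$. If $\rho_k=0$, we take $H_k=M_k$ and $J_k=0$.

**3.2. Renewing the Levels.** The memory is changed only after a nearly tangential step, namely when
$$
\|v_k\|\le\|d_k\|^{3/2}.
\tag{3.4}
$$
If (3.4) fails, set $i_k=0$. Otherwise, let $i_k$ be the largest positive integer $i\le\min\{m,\rho_{k-1}+1\}$ such that
$$
\operatorname{dist}\big(d_k,\operatorname{range}X_{k-1}^{(i-1)}\big)\ge\kappa_k\|d_k\|,
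\qquad \kappa_k=\frac1{2\|H_k\|\,\|H_k^{-1}\|}.
\tag{3.5}
$$
The range of an empty matrix is $\{0\}$, so $i=1$ always qualifies. Note that (3.5) uses the matrix $X_{k-1}$ of the *previous* iteration.

For each $j=1,\dots,i_k$, write $X=X_{k-1}^{(j-1)}$, $N=N_{k-1}^{(j-1)}$ and $\tau=\|d_k-XX^Td_k\|$. Replace level $j$ by
$$
U_j=\Big[X,\ \frac{d_k-XX^Td_k}{\tau}\Big],\qquad
V_j=\Big[N,\ \frac{y_k-NX^Td_k}{\tau}\Big].
\tag{3.6}
$$
The ranges in (3.5) are nested, so $\tau\ge\kappa_k\|d_k\|$ for every such $j$. Levels above $i_k$ are left unchanged.

**Algorithm 1.** *Local phase with layered structured updating.*

Choose $x_0$ and set $\rho_{-1}=\rho_0=0$. For $k=0,1,2,\dots$:

1. If $g_k=0$ and $c_k=0$, stop.
2. Form $H_k$ and $J_k$ by (3.2) and (3.3).
3. Compute $x_{k+1}$ by (2.2) and $y_k$ by (3.1).
4. Determine $i_k$, renew levels $1,\dots,i_k$ by (3.6), and set $\rho_{k+1}=\max\{\rho_k,i_k\}$.

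Each iteration evaluates $F,G,c,A$ at one new iterate and $c$ at one further point, as in [15]. The levels occupy $O(nm^2)$ storage, and a direct implementation adds $O(nm^3)$ arithmetic operations per iteration.

## 4. Local Superlinear Convergence

The proof has two main steps. Lemma 4.6 shows that levels built from recent steps are accurate, however many iterations have been performed. Lemma 4.7 shows that a step which reduces the error poorly produces one more accurate level. Since there are only $m$ levels, few such steps can occur.

**Assumptions 4.1.**

**(A)** *The residuals and active constraints are continuously differentiable near $x^*$, and their gradients are differentiable at $x^*$.*

**(B)** *We have $c(x^*)=0$, the matrix $A(x^*)$ has full column rank, and $\mu\nabla\phi(x^*)=A(x^*)\lambda^*$ for some $\lambda^*$.*

**(C)** *For $L=\mu\phi-\lambda^{*T}c$, the matrix $W=\nabla^2L(x^*)$ is positive definite on the null space of $A(x^*)^T$.*

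Conditions (B) and (C) are also used in [15]. The second derivatives in (A) are symmetric by Young's theorem.

**Notation 4.2.** A star denotes evaluation at $x^*$, and $e_k=\|x_k-x^*\|$. We have $W=\mu G^*G^{*T}+S$, where
$$
S=\mu\sum_i f_i(x^*)\nabla^2f_i(x^*)-\sum_i\lambda_i^*\nabla^2c_i(x^*).
$$
Fix a small $r_0\in(0,1]$. For $0<r\le r_0$, define
$$
\omega(r)=\max_f\ \sup_{0<\|\xi\|\le r}
\frac{\|\nabla f(x^*+\xi)-\nabla f(x^*)-\nabla^2f(x^*)\xi\|}{\|\xi\|},
\qquad \Omega(r)=\omega(r)+r^{1/3},
$$
where $f$ ranges over the residuals and active constraints. Both functions are nondecreasing and tend to zero as $r\to0$.

The *defect* of a pair of $n\times j$ matrices is
$$
\Delta(U,V)=\|V-SU\|+\|A^{*T}U\|.
$$
It is a seminorm in $(U,V)$, and $\Delta(UB,VB)\le\Delta(U,V)\|B\|$. In the lemmas, the constants in $O(\cdot)$ depend only on the problem, $\mu$, $\beta_1$ and $\beta_2$.

**Remark 4.3.** Let $x=x^*+\xi$, with $e=\|\xi\|$ small. By (A) and (B), each of $F,G,A,\Pi,\lambda$ differs from its value at $x^*$ by $O(e)$. Integration along the segment gives
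$$
F=F^*+G^{*T}\xi+O(e^2),\qquad c=A^{*T}\xi+O(e^2).
$$
Therefore
$$
\nabla L(x)=W\xi+O\big((\omega(e)+e)e\big),\qquad
g(x)=\Pi(x)\nabla L(x)=\Pi^*W\xi+o(e).
\tag{4.1}
$$
The map $\xi\mapsto(\Pi^*W\xi,A^{*T}\xi)$ is injective by (C). Hence
$$
e\asymp\|g(x)\|+\|c(x)\|.
\tag{4.2}
$$
In particular, near $x^*$ the algorithm can stop only at $x^*$.

Call iteration $k$ *regular* if $0<e_k\le\epsilon_0$ and every level held at its start has defect at most $\epsilon_0$. The number $\epsilon_0>0$ is fixed small enough for the next two lemmas. For the levels held at the start of iteration $k$, put
$$
\delta_{k,0}=e_k,\qquad \delta_{k,j}=e_k+\max_{1\le i\le j}\Delta(U_i,V_i).
$$

The first lemma shows that the accuracy along the first $j$ directions depends only on the first $j$ levels.

**Lemma 4.4.** *Let Assumptions 4.1 hold. In a regular iteration, (3.2) and (3.3) are well defined, $H_k$ is positive definite, and $\|H_k\|$, $\|H_k^{-1}\|$ and $\|T_k\|$ are $O(1)$. For $j\le\rho_k$,*
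$$
\Delta(X_k^{(j)},N_k^{(j)})+\|T_k^{(j)}-WX_k^{(j)}\|
+\|(H_k-Z_k^TWZ_k)P_k^{(j)}\|=O(\delta_{k,j}).
\tag{4.3}
$$

*Proof.* We omit the subscript $k$. By (B),
$$
\|(I-\Pi)U_j\|=O(\|A^TU_j\|)=O(\delta_j).
$$
For small $\epsilon_0$, all $j$ singular values of $Z^TU_j$ are therefore at least $1/2$. So $a_j$ exists, and $\|a_j\|\le2$.

The $j$th column of $X$ is $\Pi U_ja_j=U_ja_j+O(\delta_j)$, and that of $N$ is $V_ja_j$. This bounds the first term in (4.3). The bound on the second follows because $GG^T-G^*G^{*T}=O(e)$.

Put $\bar H=Z^TWZ$. Since $\Pi-\Pi^*=O(e)$, the eigenvalues of $\bar H$ lie in a fixed compact subinterval of $(0,\infty)$. We have
$$
Z^TT^{(j)}=\bar HP^{(j)}+O(\delta_j),\qquad
(X^TT)_{ij}=p_i^T\bar Hp_j+O(\delta_j).
$$
The $(i,j)$ entry of $\Gamma-X^TT$ vanishes for $i\ge j$. For $i<j$, it equals $(X^TT)_{ji}-(X^TT)_{ij}$, which is $O(\delta_i+\delta_j)=O(\delta_j)$ by the symmetry of $\bar H$. Consequently,
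$$
R^{(j)}=\bar HP^{(j)}+O(\delta_j).
$$
In particular, $\Gamma=P^TR=P^T\bar HP+O(\epsilon_0)$ is bounded and uniformly positive definite. Thus $H$ is well defined and bounded, and $HP=R$ gives the remaining part of (4.3). The matrix $T$ is bounded by (4.3).

Finally, let $u\in\mathbf R^m$ and $u_\perp=u-PP^Tu$. By (3.3),
$$
u^THu=\min_a(u-Pa)^TM(u-Pa)+u^TR\Gamma^{-1}R^Tu
\ge\beta_1\|u_\perp\|^2+\frac{\|R^Tu\|^2}{\|\Gamma\|}.
$$
Since $P^Tu=\Gamma^{-1}(R^Tu-R^Tu_\perp)$, we obtain $\|u\|^2=O(u^THu)$. The case $\rho=0$ is immediate. □

**Lemma 4.5.** *Let Assumptions 4.1 hold and let iteration $k$ be regular. Then*

(i) $\|d_k\|\asymp e_k$, $\ e_{k+1}=O(e_k)$, *and* $\|c_{k+1}\|=O\big(e_k(\|c_k\|+e_k^2)\big)=O(e_k^2)$;

(ii) $\|v_k\|+\|d_k+Z_kH_k^{-1}Z_k^Tg_k\|=O(\|c_k\|+e_k^2)$.

*If also $e_k,e_{k+1}\le r\le r_0$, then*

(iii) $\Delta(d_k,y_k)=O(\Omega(r)\|d_k\|)$ *whenever (3.4) holds;*

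(iv) $\|X_k^{(j)T}g_{k+1}\|=O\big((\delta_{k,j}+\Omega(r))e_k+(1-\sigma)\|c_k\|\big)$ *for* $j\le\rho_k$.

*Proof.* Lemma 4.4 gives
$$
h_k=-Z_kH_k^{-1}Z_k^Tg_k+O(\|c_k\|)=O(e_k).
$$
On a ball of radius $O(e_k)$ about $x^*$, we have $A(x)-A_k=O(e_k)$. Since $A_k^Th_k=0$, it follows that
$$
c(x_k+h_k)=c_k+O(e_k^2),\qquad v_k=\bar v_k+O(e_k^2).
\tag{4.4}
$$
Since $A_k^Tv_k=-c(x_k+h_k)$, we also have $c_{k+1}=O(e_k\|v_k\|)$. This proves (ii) and the upper bounds in (i).

The vectors $h_k$ and $v_k$ are orthogonal. Hence (4.4) gives $\|c_k\|=O(\|d_k\|+e_k^2)$, while (2.2) gives $\|g_k\|=O(\|d_k\|+\|c_k\|)$. By (4.2), $e_k=O(\|d_k\|+e_k^2)$. This completes (i) for small $\epsilon_0$.

By (3.1) and the definition of $\omega$,
$$
y_k=Sd_k+O(\omega(r)e_k+e_k^2).
$$
If (3.4) holds, then $A^{*T}d_k=A_k^Tv_k+O(e_k\|d_k\|)=O(\|d_k\|^{3/2})$. Together with (i), these estimates prove (iii).

For (iv), use (4.1) and $\Pi_{k+1}-\Pi_k=O(e_k)$ to write
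$$
g_{k+1}=g_k+\Pi_kWd_k+O(\Omega(r)e_k).
$$
Multiply by $X_k^{(j)T}$ and apply (4.3) and (4.4). The result is
$$
X_k^{(j)T}g_{k+1}
=P_k^{(j)T}(Z_k^Tg_k+H_kw_k)+T_k^{(j)T}\bar v_k
+O\big((\delta_{k,j}+\Omega(r))e_k\big).
$$
By (2.2) and (3.3), the first term on the right equals $-\sigma T_k^{(j)T}\bar v_k$. This proves (iv). □

The next two lemmas concern a stretch of iterations such that
$$
\text{iterations }k_0,\dots,k_1\text{ are regular},\qquad
e_k\le r\le r_0\quad(k_0\le k\le k_1+1).
\tag{4.5}
$$
To count the levels built entirely within this stretch, define
$$
\nu_{k_0-1}=\nu_{k_0}=0,\qquad
\nu_{k+1}=\max\big\{\nu_k,\ \min\{i_k,\nu_{k-1}+1\}\big\}.
\tag{4.6}
$$
This sequence is nondecreasing. Induction gives $\nu_k\le\rho_k$ and
$$
\nu_{k+1}\le\nu_{k-1}+1.
\tag{4.7}
$$

**Lemma 4.6.** *Let Assumptions 4.1 and (4.5) hold. For $k_0\le k\le k_1+1$, the levels $1,\dots,\nu_k$ held at the start of iteration $k$ have defects at most $C_1\Omega(r)$. The constant $C_1$ is independent of $k_0$, $k_1$ and $r$.*

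*Proof.* We show by induction on $k$ that each level $j\le\nu_k$ has defect at most $D^j\Omega(r)$, for a constant $D\ge1$ chosen below. There is nothing to prove for $k=k_0$.

Let $j\le\nu_{k+1}$. If $j>i_k$, then $j\le\nu_k$ by (4.6), and the level is unchanged.

If $j\le i_k$, the level is given by (3.6), and $j-1\le\nu_{k-1}$ by (4.7). For $j=1$, the matrices $X,N$ in (3.6) are empty. For $j\ge2$, we have $k-1>k_0$, so the induction hypothesis and (4.3) give
$$
\Delta(X,N)=O\big(D^{j-1}\Omega(r)\big).
$$
The appended pair of columns has defect at most
$$
\frac{\Delta(d_k,y_k)+\Delta(X,N)\|d_k\|}{\kappa_k\|d_k\|}.
$$
By Lemma 4.4, $\kappa_k$ is bounded away from zero. Lemma 4.5(iii) now bounds the defect of the new level by $C'D^{j-1}\Omega(r)$, where $C'$ does not depend on $D$. Take $D=\max\{1,C'\}$ and $C_1=D^m$. □

**Lemma 4.7.** *Let Assumptions 4.1 and (4.5) hold. There is a constant $K\ge1$, independent of $k_0$, $k_1$ and $r$, such that*
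$$
\|g_{k+1}\|\le K\big(\Omega(r)e_k+(1-\sigma)\|c_k\|\big)
\tag{4.8}
$$
*for all but at most $2m$ indices $k$ with $k_0\le k<k_1$.*

*Proof.* The implied constants in this proof do not depend on $K$. Suppose that (4.8) fails at $k$, and write
$$
j=\nu_k,\qquad X=X_k^{(j)},\qquad g=g_{k+1},\qquad d=d_{k+1}.
$$
Lemmas 4.5(iv) and 4.6, together with $\Omega(r)\ge e_k^{1/3}$, give
$$
\|X^Tg\|=O(\|g\|/K),\qquad e_k^2\le e_k^{4/3}<\|g\|/K.
\tag{4.9}
$$

If $j=m$, then $XX^T=\Pi_k$, and so
$$
\|g\|\le\|X^Tg\|+\|(\Pi_{k+1}-\Pi_k)g\|=\|X^Tg\|+O(e_k^2)=O(\|g\|/K).
$$
This is impossible for large $K$. Thus $j<m$.

Next we show that iteration $k+1$ passes (3.4). By Lemma 4.5(i), $\|c_{k+1}\|+e_{k+1}^2=O(e_k^2)$. By the same lemma and (4.2), $\|g\|=O(\|d\|)$. Hence Lemma 4.5(ii) and (4.9) yield
$$
\|v_{k+1}\|=O(e_k^2)=O\big(K^{-3/2}\|d\|^{3/2}\big),
$$
which implies (3.4) for large $K$.

Put $\hat d=Z_{k+1}H_{k+1}^{-1}Z_{k+1}^Tg$. Since $g$ lies in the range of $Z_{k+1}$, we have $\|\hat d\|\asymp\|g\|$ and
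$$
g^T\hat d\ge\frac{\|g\|^2}{\|H_{k+1}\|}\ge2\kappa_{k+1}\|g\|\,\|\hat d\|.
$$
Lemma 4.5(ii) and (4.9) give $d=-\hat d+O(\|g\|/K)$. Therefore
$$
|g^Td|\ge\big(2\kappa_{k+1}-O(1/K)\big)\|g\|\,\|d\|.
$$
On the other hand,
$$
|g^Td|\le\|X^Tg\|\,\|d\|+\|g\|\operatorname{dist}(d,\operatorname{range}X).
$$
Combine these inequalities with (4.9). Since $\kappa_{k+1}$ is bounded away from zero, for large $K$ we obtain
$$
\operatorname{dist}(d,\operatorname{range}X)\ge\kappa_{k+1}\|d\|.
$$
As $j+1\le\min\{m,\rho_k+1\}$, it follows that $i_{k+1}\ge j+1$. By (4.6), $\nu_{k+2}\ge j+1$.

Thus, if $k$ is the first failure with $\nu_k=j$, the only other possible failure with this value of $\nu$ is $k+1$. Since $j\in\{0,\dots,m-1\}$, there are at most $2m$ failures. □

We can now prove the main result.

**Theorem 4.8.** *Let Assumptions 4.1 hold, and fix $\sigma\in\{0,1\}$ and $0<\beta_1\le\beta_2$. There exist $\epsilon,C>0$ such that the following holds whenever $e_0\le\epsilon$, for all permitted choices of $Z_k$, $M_k$ and $a_j$.*

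*Algorithm 1 is well defined, and the matrices $H_k$ are bounded and uniformly positive definite. The algorithm either stops at $x^*$ or generates an infinite sequence converging to $x^*$. In the latter case, for every $k_0\ge0$ and with $r=\max_{k\ge k_0}e_k$, the inequality*
$$
e_{k+1}\le C\big(\Omega(r)e_k+(1-\sigma)\|c_k\|\big)
\tag{4.10}
$$
*holds for all but at most $2m$ indices $k\ge k_0$. In particular:*

(i) *if $\sigma=1$, then $e_{k+1}/e_k\to0$, so the convergence is one-step Q-superlinear;*

(ii) *if $\sigma=0$, then $e_{k+1}/e_{k-1}\to0$, so the convergence is two-step Q-superlinear.*

*Proof.* Put $\theta_k=\|g_k\|+4K\|c_k\|$. By (4.2), $\theta_k\asymp e_k$. By Lemma 4.5(i), there is $C_2\ge1$ such that $\theta_{k+1}\le C_2\theta_k$ in every regular iteration. If, in addition, $e_k\le r$ and (4.8) holds, then
$$
\theta_{k+1}\le K\|c_k\|+O(\Omega(r)e_k)\le\big(\tfrac14+O(\Omega(r))\big)\theta_k.
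$$
Fix $\bar r\le\min\{\epsilon_0,r_0\}$ so small that the last factor is at most $1/2$ for $r=\bar r$, and that $C_1\Omega(\bar r)\le\epsilon_0$.

We prove (4.5) with $k_0=0$ and $r=\bar r$ by induction on $k_1$, for as long as the algorithm has not stopped. It holds for $k_1=0$ if $\epsilon$ is small, because the memory is initially empty.

Suppose it holds for $k_1$. Since $i_k\le\rho_{k-1}+1$, the sequence (4.6) with $k_0=0$ equals $\rho_k$. Lemma 4.6 therefore applies to every stored level. So either $x_{k_1+1}=x^*$ or iteration $k_1+1$ is regular. In the second case, Lemma 4.7 shows that at most $2m+2$ of the iterations $0,\dots,k_1+1$ fail to halve $\theta_k$. Hence
$$
\theta_{k_1+2}\le(2C_2)^{2m+2}\,2^{-(k_1+2)}\theta_0.
$$
For $\epsilon$ small, independently of $k_1$, this gives $e_{k_1+2}\le\bar r$ and closes the induction. It also shows that an infinite run converges to $x^*$. The bounds on $H_k$ follow from Lemma 4.4.

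Now fix $k_0$ and apply Lemma 4.7 with $r=\max_{k\ge k_0}e_k$ and arbitrarily large $k_1$. Together with (4.2) and $\|c_{k+1}\|=O(e_k^2)$, this proves (4.10).

For each $k_0$, there are only finitely many exceptions to (4.10). Moreover, $\Omega(r)\to0$ as $k_0\to\infty$. Therefore
$$
e_{k+1}\le o(e_k)+C(1-\sigma)\|c_k\|.
\tag{4.11}
$$
This is (i) when $\sigma=1$. For (ii), use $e_k=O(e_{k-1})$ and $\|c_k\|=O(e_{k-1}^2)$. □

The algorithm does not use $\omega$, but its rate improves with the smoothness of the problem.

**Corollary 4.9.** *Consider an infinite run in Theorem 4.8 with $\sigma=1$.*

(i) *If $\omega(r)=O(r^\alpha)$ with $0<\alpha\le1/3$, then $e_{k+2m+j}=O(e_k^{1+j\alpha})$ for each fixed $j\ge1$. In particular, Lipschitz continuous Hessians give*
$$
e_{k+2m+3}=O(e_k^2).
$$

(ii) *If $\omega(r)=O\big((\log(1/r))^{-p}\big)$ for some $p>0$, then*
$$
\liminf_{k\to\infty}\frac{\log(1/e_k)}{k\log k}\ge p.
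$$

*Proof.* For large $k$, the errors decrease from index $k$ onward, and $C\Omega(e_k)\le1$. Apply (4.10) with $k_0=k$. At least $j$ of the next $2m+j$ steps satisfy it, so
$$
e_{k+2m+j}\le\big(C\Omega(e_k)\big)^je_k.
$$
This proves (i). In the Lipschitz case, take $\alpha=1/3$ and $j=3$.

For (ii), put $u_k=\log(1/e_k)$. Superlinear convergence gives $u_k\ge k$ for large $k$. Hence
$$
u_{k+2m+j}\ge u_k+j\big(p\log k-O(1)\big).
$$
Sum along an arithmetic progression with difference $2m+j$, and use the eventual monotonicity of $u_k$. The lower limit in (ii) is then at least $pj/(2m+j)$. Now let $j\to\infty$. □

The full steps also eventually decrease the penalty function, so the Maratos effect does not occur.

**Corollary 4.10.** *Consider an infinite run in Theorem 4.8, with either value of $\sigma$. Suppose that $|\lambda_i^*|<1$ for the equalities and $0<\lambda_i^*<1$ for the active inequalities. Then $\psi(x_k)-\psi(x^*)$ is eventually positive and tends to zero one-step Q-superlinearly.*

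*Proof.* Let $x=x^*+\xi$ and $e=\|\xi\|$. The multiplier conditions give $\psi(x)-L(x)\asymp\|c(x)\|$, this difference being nonnegative. By (4.1),
$$
L(x)-L(x^*)=\tfrac12\xi^TW\xi+o(e^2).
$$
Since $(I-\Pi^*)\xi=O(\|c(x)\|+e^2)$, condition (C) gives $\xi^TW\xi\ge\gamma e^2-O(e\|c(x)\|)$ for some $\gamma>0$ and all small $e$. Thus, near $x^*$, the difference $\psi(x)-\psi(x^*)$ lies between two positive multiples of $e^2+\|c(x)\|$. Finally, (4.11) and Lemma 4.5(i) give
$$
e_{k+1}^2+\|c_{k+1}\|=o(e_k^2+\|c_k\|).\qquad\square
$$

## 5. A Lower Bound

The constant $p$ in Corollary 4.9(ii) cannot be increased, even by a method that uses exact second derivatives. The proof uses the standard resisting oracle technique. We regard a method that stops as repeating its last iterate.

**Theorem 5.1.** *Let $p>0$ and $x_0\in\mathbf R$. Consider any deterministic method for unconstrained problems in one variable that computes $x_{k+1}$ from the residuals and their first two derivatives at $x_0,\dots,x_k$. There is a problem with one $C^2$ residual, satisfying Assumptions 4.1 and $\omega(r)=O\big((\log(1/r))^{-p}\big)$, on which*
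$$
\limsup_{k\to\infty}\frac{\log(1/e_k)}{k\log k}\le p.
$$
*The solution can be taken arbitrarily close to $x_0$.*

*Proof.* Choose a smooth function $b$ supported in $(-1,1)$, with $b(u)=u$ for $|u|\le1/2$. For a small $\ell_0>0$, define
$$
\eta_k=(\log(1/\ell_k))^{-p},\qquad \ell_{k+1}=\tfrac12\eta_k\ell_k.
$$
We may assume that $\eta_k\le1/6$ for all $k$.

We construct functions $\chi_k$ and intervals $I_k=[z_k-\ell_k,z_k+\ell_k]$ such that $\chi_k'(x)=x-z_k$ on $I_k$ and $x_0,\dots,x_{k-1}\notin I_k$. Start with $z_0=x_0$ and $\chi_0(x)=(x-z_0)^2/2$.

For $k\ge1$, let $x_k$ be the point that the method produces from the data of the residual $(2+2\chi_k)^{1/2}$ at $x_0,\dots,x_{k-1}$. For $k\ge0$, put $s_k=1$ if $x_k\le z_k$ and $s_k=-1$ otherwise, and set
$$
\chi_{k+1}(x)=\chi_k(x)-s_k\eta_k\ell_k^2\,b\Big(\frac{x-z_k}{\ell_k}\Big),
\qquad z_{k+1}=z_k+s_k\eta_k\ell_k.
$$
The interval $I_{k+1}$ lies within distance $\ell_k/4$ of $z_k$, so $\chi_{k+1}'(x)=x-z_{k+1}$ there. Also, $\operatorname{dist}(x_k,I_{k+1})\ge\ell_{k+1}$. This completes the inductive construction.

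The second derivative of the $k$th correction is $O(\eta_k)$, and it is supported where $\ell_k/2\le|x-z_k|\le\ell_k$. These sets are disjoint, and $\eta_k\to0$. The corrections and their first derivatives are uniformly summable. Thus $\chi_k$ converges, together with two derivatives, to a $C^2$ function $\chi$. For small $\ell_0$, all these functions exceed $-1/2$, and $\chi''\ge1/2$.

Let $x^*$ be the common point of the intervals $I_k$. Then $|x^*-x_0|\le\ell_0$, $\chi'(x^*)=0$ and $\chi''(x^*)=1$. The $k$th set above has distance at least $\ell_k/4$ from $x^*$. Therefore
$$
|\chi''(x)-1|=O\big((\log(1/|x-x^*|))^{-p}\big)\qquad(x\to x^*).
$$
The residual $f=(2+2\chi)^{1/2}$ gives $\phi=1+\chi$. Since $f''=\chi''/f-(\chi')^2/f^3$, it has the required modulus.

The functions $\chi$ and $\chi_k$ agree near $x_0,\dots,x_{k-1}$. Hence the method applied to $f$ generates exactly the points $x_k$, and $e_k\ge\ell_{k+1}$. Finally, $u_k=\log(1/\ell_k)$ satisfies
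$$
u_{k+1}=u_k+p\log u_k+\log2.
$$
This gives, successively, $u_k=O(k^2)$, $u_k=O(k\log k)$ and $u_k\le(p+o(1))k\log k$. □

The same bound holds for all $n>t\ge0$. To see this, append further variables that enter only through fixed linear residuals and linear equality constraints, and apply the construction to the first coordinate.

## 6. Conclusions

We gave a projected structured update for the local phase of the exact penalty method. Under Assumptions 4.1 and with the cross term included, the iterates converge locally and one-step Q-superlinearly, using the same evaluations per iteration as [15]. Continuity of the Hessians, continuity of the null space bases and accuracy of an initial matrix are not required. The rate is $(2m+3)$-step Q-quadratic for Lipschitz Hessians, and it is optimal to leading order for logarithmic moduli in the sense of Theorem 5.1.

The analysis assumes that the active set is known and that the memory is empty when the local phase begins. The update costs more linear algebra than DFP, and the constants in our proof can grow exponentially with $m$. We have not tested the method numerically.
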